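# WEIGHTS ARE NOT ENOUGH: RANK COLLAPSE AND A BANDWIDTH–HORIZON LAW FOR GRADIENTS IN RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal parameterizations, dynamical isometry and gradient flossing all choose the recurrent weights so that many error directions travel far back in time. We determine how much any such choice can achieve. Consider a tanh network of width $d$, with weights of bounded norm, whose pre-activations receive Gaussian noise of a fixed size. For *every* choice of weights, tied or untied, random or trained, we prove three bounds on the $m$-step Jacobian. On a typical input sequence, its stable rank is at most of order $d/m+d^{1/2+o(1)}$. At every horizon, its expected $k$-th singular value is at most $4e^{-ckm/d}$ times its root-mean-square norm, so setting $k$ Lyapunov exponents to zero forces a mean-square explosion at a rate of order at least $k/d$. Finally, the probability that $k$ directions survive while no gradient explodes is exponentially small in $km/d$. Explicit networks show that the exponent $km/d$ is optimal, and that the best possible horizon for $k$ directions is $d/k$, up to a factor $\log 2k$. The depth-to-width laws known at random initialization are therefore limits of the architecture, which training can change only by constants.

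## 1 INTRODUCTION

A recurrent network assigns credit across $m$ steps through the Jacobian $J_{0\to m}=\partial h_m/\partial h_0$. The norm of this matrix decides whether some error signal arrives. Its other singular values $s_1\ge\dots\ge s_d$ decide how many independent signals arrive. A standard count of them is the stable rank

$$\operatorname{sr}(J):=\frac{\|J\|_F^2}{\|J\|^2}=\sum_{j=1}^d\frac{s_j(J)^2}{s_1(J)^2}. \tag{1}$$

Several methods aim to keep many singular values near one, by constraining the weights (Arjovsky et al., 2016), initializing them carefully (Pennington et al., 2017), or penalizing the leading $k$ Lyapunov exponents (Engelken, 2023).

Anonymous (2027) found an obstruction that holds for all weights. In a saturating network with full-rank inputs, the log-norm of a transported vector has a strictly positive diffusion constant $\sigma^2$, even when the top exponent $\lambda_1$ vanishes. That result is qualitative and concerns one direction. It leaves open the question on which the methods above depend: can good weights make the degradation negligible, in as many directions as a task needs?

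We show that they cannot. Once the input noise and the weight norm are fixed, every network obeys

$$\underbrace{k}_{\text{surviving directions}}\times\underbrace{m}_{\text{horizon}}\ \lesssim\ \underbrace{d}_{\text{width}}. \tag{2}$$

The cause is an identity that does not involve the weights. Rescaling all $d$ neuronal gains at one time step rescales all $k$ directions, so the sensitivities of the $d$ neurons add up to $k$. Their squares then add up to at least $k^2/d$. Each gain is random and changes the Jacobian by a matrix of rank one. The resulting fluctuations distort the directions relative to one another, by $k/d$ per direction and per step.

**Contributions.**

(i) **Exact Decoupling of the Gains.** Despite arbitrary recurrent feedback, the Jacobian is a mixture of products with *independent* diagonal gains (Proposition 3.1).

(ii) **Rank Collapse for All Weights.** On typical sequences the stable rank is $O(d/m)$ for $m\le d^{1/2-\epsilon}$, and at most $d^{1/2+o(1)}$ for $m\ge\sqrt d$ (Theorem 3.2).

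(iii) **An Envelope for the Whole Spectrum.** At every horizon, the singular values lie below a geometric sequence with ratio $e^{-cm/d}$ (Theorem 3.3). The Lyapunov spectrum therefore lies below a line of slope $-c/d$ (Corollary 3.4).

(iv) **The Bandwidth–Horizon Law.** We prove (2) with exponentially high probability (Theorem 4.1), and construct tied-weight networks that attain it up to a factor $\log 2k$ (Theorem 4.2).

### 1.1 Related work

**Random weights.** Products of independent Gaussian matrices have Lyapunov exponents spaced by order $1/d$ (Newman, 1986; Hanin & Paouris, 2021). The ratio of depth to width controls gradient fluctuations in random ReLU networks (Hanin & Nica, 2020). For random orthogonal tanh networks, free probability predicts a spectral spread that grows linearly in depth, unless the pre-activation variance is sent to zero (Pennington et al., 2017). Recent work treats randomly gated products (Haas et al., 2026) and the spectrum of random recurrent networks (Clark, 2026). These analyses rely on the randomness of the weights. Dobson & Ragni (2026) observe low stable rank experimentally in a related, input-to-state Jacobian, including after training.

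**Arbitrary matrices with added noise.** The closest worst-case results are those of Atnip et al. (2023) and Bednarski et al. (2025). They perturb an arbitrary bounded sequence of matrices by independent noise with a density on all $d^2$ entries, and obtain gaps between all consecutive exponents. Our noise has only $d$ coordinates per step and is coupled across time. Consecutive gaps can then vanish, as they do for two identical uncoupled subnetworks. Our concern is the sharp dependence on $k$, $m$ and $d$. Width also limits the memory of the *state* in noisy networks (Ganguli et al., 2008; Burak & Fiete, 2012).

**Sources of the techniques.** Splitting a Gaussian to create conditional independence is a Hubbard–Stratonovich argument, as in Bauerschmidt & Bodineau (2019). Rescaling one layer of a product to bound fluctuations from below appears in Schenker (2009). Contraction of expected areas is used to prove purification of quantum trajectories (Benoist et al., 2019; Bompais et al., 2026), and our interpolation is in the spirit of stochastic localization (Eldan, 2013). We also use the chain argument of Kleitman (1970), a Poisson comparison of the kind in Klass & Nowicki (2000), and the ring attractor of Ben-Yishai et al. (1995).

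## 2 SETUP

We study the recurrence

$$h_t=\tanh(a_t),\qquad a_t=W_th_{t-1}+b_t+\beta\xi_t\in\mathbb R^d,\qquad t\ge1. \tag{3}$$

The vector $b_t$ collects the bias and the input signal. The *gains* are $D_{t,i}:=\operatorname{sech}^2(a_{t,i})$, and $D_t$ is the diagonal matrix with these entries. The Jacobians are

$$J_{t\to t'}:=D_{t'}W_{t'}\cdots D_{t+1}W_{t+1},\qquad J:=J_{0\to m}. \tag{4}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, set $\operatorname{sr}(0)=0$, and define

$$g_k(J):=\big(s_1(J)\cdots s_k(J)\big)^{1/k}\ \ge\ s_k(J).$$

**Standing assumptions.**

**Assumption 1** (Inputs). The noise level $\beta$ is positive and the $\xi_t$ are independent standard Gaussian vectors. The family $(h_0,b_1,b_2,\dots)$ is independent of $(\xi_t)$ and otherwise arbitrary.

**Assumption 2** (Weights). The matrices $W_t$ are deterministic, and $\|W_t\|\le K$ for some $K\ge1$.

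The usual recurrent network has $W_t=W_h$. Standard Gaussian inputs entering through a matrix $W_u$ of full row rank, a case of the setting of Anonymous (2027), satisfy Assumption 1 with $\beta=s_d(W_u)$. So does any data sequence, however correlated, after such noise is added. Trained weights are covered whenever the network is run on fresh noise. We assume no stationarity, invertibility or irreducibility.

The constants $c,C>0$ may change from line to line. They depend only on $\beta$ and $K$, and $C_\epsilon$ also depends on $\epsilon$.

## 3 RANK COLLAPSE FOR EVERY CHOICE OF WEIGHTS

A network sees its own past activations, so it could try to cancel one fluctuation of its gains with a later one. We first show that part of every fluctuation is beyond the reach of such feedback.

For $R\ge1$, call a positive random variable *$R$-regular* if some constant multiple $X$ of it has the following properties:

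- (a) $1\le X\le2$;
- (b) $X$ has a density that is at least $1/R$ on some interval of length $1/R$;
- (c) $\mathbb P(X\in I)\le R|I|^{1/2}$ for every interval $I$.

**Proposition 3.1** (Decoupling). *Let $\delta=\frac14\min(1,\beta/K)$. On an extended probability space there are a $\sigma$-algebra $\mathcal G$ and $\mathcal G$-measurable variables $R_{t,i}$ such that, given $\mathcal G$, the $md$ gains are independent and $D_{t,i}$ is $R_{t,i}$-regular. Moreover,*

$$R_{t,i}\le\bar R_{t,i}:=\delta^{-2}\exp\big(1+|\xi'_{t,i}|+|Z_{t,i}|\big), \tag{5}$$

*where all $\xi'_{t,i}$ and $Z_{t,i}$ are independent standard Gaussian variables.*

### 3.1 Typical input sequences

**Theorem 3.2** (Rank collapse). *Under Assumptions 1 and 2, for all $m,d\ge1$ and $\epsilon>0$,*

$$\mathbb E\sqrt{\operatorname{sr}(J_{0\to m})}\ \le\ C\sqrt{d/m}+C_\epsilon\,d^{1/4+\epsilon}. \tag{6}$$

*In particular, if $m\le d^{1/2-\epsilon}$, then $\mathbb P\big(\operatorname{sr}(J_{0\to m})\ge u\,d/m\big)\le C_\epsilon u^{-1/2}$ for all $u>0$.*

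The stable rank is scale invariant. The theorem therefore applies equally to contracting, critical and chaotic networks, and rescaling each Jacobian does not affect it.

**Proof strategy.** We test the normalized matrix $J^\top J$ against a sum of $md$ orthogonal rank-one matrices, one for each neuron and time step. Orthogonality bounds the correlation by $C\sqrt{md}$. By homogeneity of $J$, each of the $m$ steps contributes about $\sqrt{\operatorname{sr}(J)}$ to it. The work lies in showing that the normalization is insensitive to individual gains, which we do with Littlewood–Offord estimates (Appendix B).

### 3.2 The whole spectrum at every horizon

**Theorem 3.3** (Spectral envelope). *Under Assumptions 1 and 2, for all $m\ge1$ and $1\le k\le d$,*

$$\mathbb E\,s_k(J_{0\to m})\ \le\ \mathbb E\,g_k(J_{0\to m})\ \le\ 4\,e^{-ckm/d}\,\big(\mathbb E\|J_{0\to m}\|^2\big)^{1/2}. \tag{7}$$

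*One may take $c=c_0\min(1,\beta/K)^{16}$ with an absolute constant $c_0>0$.*

**Proof strategy.** Fix $k$ vectors and follow the conditional expectation of the Gram matrix of their images as the gains are revealed. Because each gain acts with rank one, the determinant of this matrix is a supermartingale. Homogeneity forces the square root of the determinant to contract by $e^{-ck^2/d}$ per step (Appendix C).

Let $\Lambda:=\limsup_m\frac1{2m}\log\mathbb E\|J_{0\to m}\|^2$ be the mean-square growth rate.

**Corollary 3.4** (The price of flossing). *If the Lyapunov exponents $\lambda_j=\lim_m\frac1m\log s_j(J_{0\to m})$ exist almost surely, then almost surely*

$$\lambda_k\ \le\ \frac{\lambda_1+\dots+\lambda_k}{k}\ \le\ \Lambda-\frac{ck}{d},\qquad k=1,\dots,d. \tag{8}$$

*In particular, $\lambda_1=\dots=\lambda_k=0$ implies $\Lambda\ge ck/d$.*

The difference $\Lambda-\lambda_1$ measures diffusion in mean square. It equals $\sigma^2$ when the norm is exactly log-normal. Inequality (8) gives

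$$\underbrace{(\Lambda-\lambda_1)}_{\text{diffusion}}+\underbrace{(\lambda_1-\lambda_k)}_{\text{spectral spread}}\ \ge\ \frac{ck}{d}.$$

Weights can trade one term against the other, but the sum has a floor that rises with each added direction.

## 4 THE BANDWIDTH–HORIZON LAW

A second moment can be dominated by rare sequences, which gradient clipping might render harmless. The next result involves no moments. For a tolerance $\kappa\ge1$, define the event that nothing explodes and $k$ directions survive:

$$\mathcal U(k,m,\kappa):=\Big\{\|J_{t\to t'}\|\le\kappa\ \text{ for all }0\le t<t'\le m,\quad s_k(J_{0\to m})\ge\kappa^{-1}\Big\}.$$

The surviving directions are allowed to depend on the input sequence.

**Theorem 4.1** (Explosion or vanishing). *Under Assumptions 1 and 2, for all $m\ge1$, $1\le k\le d$ and $\kappa\ge1$,*

$$\mathbb P\big(\mathcal U(k,m,\kappa)\big)\le3\exp\Big(-\frac{c\,km}{\kappa^2d}\Big). \tag{9}$$

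**Proof strategy.** After decoupling, disjoint time intervals are independent, so the number of successive explosions is dominated by a Poisson variable. Either some explosion is very likely, or the second moment is small and the spectral envelope applies (Appendix D.1).

**Theorem 4.2** (Attainment). *For every $\beta>0$ there are $K_0,\kappa_0,c,C>0$ with the following property. For all $1\le k\le d$ there are two networks with tied weights of norm at most $K_0$, deterministic $h_0$ and $b_t=0$, such that for all $m\ge1$:*

*(i) the first satisfies $\ \mathbb E\,g_k(J)\ge c\,k^{-1/2}e^{-Ckm/d}\,(\mathbb E\|J\|^2)^{1/2}$;*

*(ii) the second satisfies $\ \mathbb P\big(\mathcal U(k,m,\kappa_0)\big)\ge1-4k\,e^{-cd/(km)}$.*

Both networks split the neurons into $k$ groups. In the first, each group averages its activity. In the second, each group is a ring attractor. Part (i) shows that the exponent in (7) cannot be improved beyond its constant. Part (ii) and Theorem 4.1 give the following.

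**Corollary 4.3** (Optimal usable horizon). *Fix $\beta>0$, $K\ge K_0$, $\kappa\ge\kappa_0$ and $\alpha\in(0,1)$. Let $m_k^*$ be the largest $m$ for which some network of width $d$ satisfying Assumptions 1 and 2 has $\mathbb P(\mathcal U(k,m,\kappa))\ge1-\alpha$, or $0$ if there is none. Then*

$$\Big\lfloor\frac{c}{\log(4k/\alpha)}\cdot\frac dk\Big\rfloor\ \le\ m_k^*\ \le\ C\kappa^2\log\frac3{1-\alpha}\cdot\frac dk.$$

## 5 DISCUSSION

**Implications for architecture design.** At fixed noise and weight norm, carrying $k$ error directions across $H$ steps requires width of order $kH$. Orthogonality, non-normality and Lyapunov penalties cannot remove this requirement. Keeping the full spectrum near one for $m$ steps requires $\beta/K\to0$ as $m\to\infty$. Small noise, which the near-linear constructions of dynamical isometry rely on, is thus necessary for all weights of bounded norm. The proofs use the fact that every gradient path crosses a gain at every step. Skip connections and gated memory cells break this homogeneity, and our bounds do not apply to them.

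**Limitations and open problems.** We need a Gaussian component in every direction, so noiseless scalar inputs are not covered. Some such condition is necessary, since $W_t=I$, $h_0=b_t=0$ and $\beta=0$ give $J=I$. Theorem 3.2 reaches the rate $d/m$ only for $m\le d^{1/2-\epsilon}$. We expect that rate to persist up to $m\asymp d$. We bound the mean-square diffusion $\Lambda-\lambda_1$, and do not prove that the central-limit variance $\sigma^2$ is at least $c/d$. The factor $\log 2k$ and the dependence on $\kappa$, $\beta$ and $K$ are not optimized, so the results are scaling laws and not numerical predictions at small width.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A–D give complete proofs.

## A DECOUPLING AND SCORE FUNCTIONS

### A.1 Proof roadmap

Every upper bound is first proved given $\mathcal G$, where the gains are independent, and then averaged using (5). The gains cannot exceed one, so an infinitesimal rescaling of their law has no square-integrable score. Lemma A.1 supplies a bounded substitute that is exact on quadratic polynomials. This suffices because $J^\top J$ is quadratic in each gain. Appendices B and C are independent of each other.

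### A.2 Proof of Proposition 3.1

*Step 1: splitting the noise.* Put $\rho_1=\beta/\sqrt2$ and $\rho_2=\rho_1/K$. We realize the noise as

$$\beta\xi_t=\rho_1\xi_t'+\rho_2W_tZ_{t-1}+\zeta_t,\qquad\zeta_t\sim\mathcal N\big(0,\rho_1^2(I-W_tW_t^\top/K^2)\big).$$

Here $\xi'_t$ and $Z_t$ are standard Gaussian vectors, and all $\xi'_t,Z_t,\zeta_t$ are independent of each other and of $(h_0,b)$. The covariance of $\zeta_t$ is positive semidefinite by Assumption 2. The right-hand sides are independent $\mathcal N(0,\beta^2I)$ vectors, as required.

Define $Y_t=h_t+\rho_2Z_t$ and $\mu_t=W_tY_{t-1}+b_t+\zeta_t$, so that $a_t=\mu_t+\rho_1\xi_t'$. Given $(h_0,b,\zeta,Y_0)$, the joint density of $(a_1,Y_1,\dots,a_m,Y_m)$ is proportional to $\prod_{t,i}e^{-U_{t,i}(a_{t,i})}$, where

$$U_{t,i}(a)=\frac{(a-\mu_{t,i})^2}{2\rho_1^2}+\frac{(Y_{t,i}-\tanh a)^2}{2\rho_2^2}.$$

Let $\mathcal G$ be generated by $h_0,b,\zeta,Y$ and the integers $\lfloor a_{t,i}/\delta\rfloor$. Every $\mu_t$ is $\mathcal G$-measurable. Given $\mathcal G$, the $a_{t,i}$ are therefore independent. Each has density proportional to $e^{-U_{t,i}}$ on an interval $I_{t,i}$ of length $\delta$ that lies on one side of zero.

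*Step 2: regularity.* Drop the indices and put $\omega=\exp(\sup_IU-\inf_IU)$. Compare each point of $I$ with the realized value of $a$. Since $\delta/\rho_1\le\delta/\rho_2\le\frac12$ and $\tanh$ is 1-Lipschitz, this gives $\log\omega\le1+|\xi'|+|Z|$. The conditional density of $a$ lies between $1/(\omega\delta)$ and $\omega/\delta$.

Let $X(a)=\operatorname{sech}^2(a)/\inf_I\operatorname{sech}^2$. This function is monotone on $I$, and $|(\log X)'|\le2$. Hence $1\le X\le e^{1/2}<2$ and $|X'|\le4$. For $0\le a\le a'$ we have $\cosh a'\ge\cosh a\,\cosh(a'-a)$, which gives

$$|X(a)-X(a')|\ge(a-a')^2\qquad\text{on }I.$$

The range of $X$ therefore has length at least $\delta^2$, and the density of $X$ on it is at least $1/(4\omega\delta)\ge1/\omega$. An interval of length $\ell$ has probability at most $(\omega/\delta)\sqrt\ell$. So $R=\omega/\delta^2$ has the required properties. ∎

### A.3 Score functions

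**Lemma A.1.** *Let $D$ be $R$-regular and $\gamma\in\{2,3\}$. There is a function $\psi=\psi(D)$ with $|\psi|\le C_1R^4$, where $C_1\ge1$ is absolute, such that*

$$\mathbb E\psi=0,\qquad\mathbb E[\psi D]=\mathbb ED,\qquad\mathbb E[\psi D^2]=\gamma\,\mathbb ED^2.$$

*For $\gamma=2$ this says that $\mathbb E[\psi\,q(D)]=\mathbb E[Dq'(D)]$ for every polynomial $q$ of degree at most two.*

*Proof.* The conditions are scale invariant, so assume $D\in[1,2]$. Let $p$ be the density and $I$ the interval in (b). Define a linear functional on quadratics by $\ell(1)=0$, $\ell(x)=\mathbb ED$ and $\ell(x^2)=\gamma\,\mathbb ED^2$. Let $P_0,P_1,P_2$ be the orthonormal polynomials for Lebesgue measure on $I$. They are $O(R^{1/2})$ on $I$, and their coefficients are $O(R^{5/2})$. Take $\psi=\mathbf 1_I\,p^{-1}\sum_j\ell(P_j)P_j$. ∎

## B PROOF OF THEOREM 3.2

### B.1 A Littlewood–Offord bound

The following is a multi-valued form of the argument of Kleitman (1970).

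**Lemma B.1.** *Let $A_1,\dots,A_j$ be vectors of norm at least $\alpha>0$ in a normed space. Let $z_1,\dots,z_j$ be independent and uniform on $\{0,\dots,N-1\}$, with $N\ge2$. Then $\sum_iz_iA_i$ lies in any given set of diameter less than $\alpha$ with probability at most $C/(N\sqrt j)$, where $C$ is absolute.*

*Proof.* By induction on $j$, we partition the grid into classes within which the sums are pairwise at distance at least $\alpha$. Take a class with sums $v_1,\dots,v_p$, and let $A$ be the next vector. Order the sums increasingly under a unit functional that equals $\|A\|$ at $A$. Replace the class by the classes

$$\{v_a+bA:a\le p-b\}\ \cup\ \{v_{p-b}+b'A:b<b'<N\},\qquad0\le b<\min(p,N).$$

These partition the product of the old class with $\{0,\dots,N-1\}$. Each of the two displayed sets is $\alpha$-separated, and the functional separates one from the other by at least $\alpha$.

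The class sizes do not depend on the vectors. When every $A_i$ is $1\in\mathbb R$, the classes are the symmetric chains of de Bruijn et al. (1951), each of which meets the middle level of the grid once. The number of classes is thus at most $N^j\max_x\mathbb P(\sum_i z_i=x)$. This maximum is at most $C/(N\sqrt j)$ (Mattner & Roos, 2008). The given set contains at most one sum from each class. ∎

### B.2 The contribution of one time step

Define a norm and a normalized Gram matrix by

$$n(J):=\max\big(\|J^\top J\|_F^{1/2},\ d^{1/8}\|J\|\big),\qquad\Phi(J):=J^\top J/n(J)^2,\qquad\Phi(0):=0.$$

The first entry of the maximum is the Schatten 4-norm. Clearly $\|\Phi\|_F\le1$. Since $\|J^\top J\|_F\le\|J\|\|J\|_F$,

$$\operatorname{tr}\Phi(J)\ \ge\ \min\big(\sqrt{\operatorname{sr}(J)},\ d^{-1/4}\operatorname{sr}(J)\big)\ \ge\ \sqrt{\operatorname{sr}(J)}-d^{1/4}. \tag{10}$$

In this subsection, $x\preccurlyeq y$ means $x\le C(R\log 2d)^Cy$ with an absolute constant $C$.

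**Lemma B.2.** *Let $J=\sum_{i=1}^dD_i\,l_ir_i^\top$, where $l_i,r_i\in\mathbb R^d$ are fixed, $\|r_i\|=1$, and the $D_i$ are independent and $R$-regular. Let $\psi_i$ satisfy the conclusions of Lemma A.1 for $D_i$ with $\gamma=2$. Then*

$$\Big|\sum_i\mathbb E\big[\psi_i\,r_i^\top\Phi(J)r_i\big]-2\,\mathbb E\operatorname{tr}\Phi(J)\Big|\preccurlyeq d^{1/4}.$$

*Proof.* Rescale the $l_i$ so that $D_i\in[1,2]$. Put $A_i=l_ir_i^\top$ and $\alpha_i=n(A_i)=d^{1/8}\|l_i\|$, and order the indices so that $\alpha_1\ge\dots\ge\alpha_d$. We may assume $\alpha_1>0$, so that $n:=n(J)$ is positive almost surely. Write $\mathbb E_i$ for expectation over $D_i$ alone.

We use two facts repeatedly. First, as a function of $D_i=z$, the norm is convex and $\alpha_i$-Lipschitz, and

$$n(z)+n(z')\ge\alpha_i|z-z'|. \tag{11}$$

Second, by (b), $D_i$ can be sampled by tossing a coin with success probability $R^{-2}$ and, on success, drawing uniformly from an interval of length $1/R$. We then call $i$ *uniform*. In particular $\operatorname{Var}D_i\ge1/(12R^4)$.

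*Step 1: reduction to two sensitivity estimates.* Let $\nu_i=\mathbb E_in$. Averaging (11) gives $\alpha_i\preccurlyeq\nu_i$, and hence $n\le\nu_i+\alpha_i\preccurlyeq\nu_i$. Let $n_i^-$ be the minimum of $n$ over $D_i\in[1,2]$, and put

$$o_i=1-n_i^-/n\in[0,1],\qquad e_i=|1-n^2/\nu_i^2|.$$

Then $e_i\preccurlyeq|n-\nu_i|/\nu_i\preccurlyeq1$. Also $\mathbb E_i|n-\nu_i|\le2\,\mathbb E_i(n-n_i^-)\preccurlyeq\nu_i\,\mathbb E_io_i$. Therefore $\mathbb Ee_i\preccurlyeq\mathbb Eo_i$.

The function $q_i=\|Jr_i\|^2$ is quadratic in $D_i$, with derivative $q_i'=2\,l_i^\top Jr_i$. It satisfies

$$q_i\le d^{-1/4}n^2,\qquad|q_i'|\le2d^{-1/4}n\alpha_i,\qquad\sum_iD_iq_i'=2\|J\|_F^2. \tag{12}$$

Since $\nu_i$ does not depend on $D_i$, Lemma A.1 gives $\mathbb E[\psi_iq_i/\nu_i^2]=\mathbb E[D_iq_i'/\nu_i^2]$. The difference to be estimated therefore equals

$$\sum_i\mathbb E\Big[\psi_i\frac{q_i}{n^2}\Big(1-\frac{n^2}{\nu_i^2}\Big)\Big]+\mathbb EX,\qquad X:=\sum_i\frac{D_iq_i'}{\nu_i^2}-\frac{2\|J\|_F^2}{n^2}.$$

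The first sum is $\preccurlyeq d^{-1/4}\sum_i\mathbb Eo_i$ in absolute value. Bounding the terms of $X$ separately gives $|X|\preccurlyeq d^{-1/4}\cdot d$. Using the identity in (12) instead gives $|X|\le4d^{-1/4}\sum_ie_i\alpha_i/n$. Together these yield

$$|X|\preccurlyeq d^{-1/4}\sum_i(e_i+x_i),\qquad x_i:=\min(d,\alpha_i/n)\,\mathbf 1\{\alpha_i/n\ge8R\}.$$

It remains to prove that $\sum_i\mathbb Ex_i\preccurlyeq\sqrt d$ and $\sum_i\mathbb Eo_i\preccurlyeq\sqrt d$. Let $L=\lceil16R^2\log 2d\rceil$.

*Step 2: the first $L$ indices.* By (11) and (c), $\mathbb P(\alpha_i/n\ge u)\le R\sqrt{2/u}$. Integrating up to $u=d$ gives $\mathbb Ex_i\preccurlyeq\sqrt d$. Since $o_i\le1$ and $L\preccurlyeq1$, these indices contribute $\preccurlyeq\sqrt d$ to both sums. From now on assume $L<d$.

*Step 3: the terms $x_i$ for $i>L$.* By Chernoff's bound, except with probability $d^{-2}$, at least $i/(2R^2)$ of the first $i$ indices are uniform. Assume $\alpha_i>0$, fix $u\ge8R$, and put $N=\lfloor u/(4R)\rfloor\ge2$.

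Write each uniform $D_j$ with $j\le i$ as an independent offset plus $z_j/(NR)$, where $z_j$ is uniform on $\{0,\dots,N-1\}$. Condition on everything except these $z_j$. The steps $A_j/(NR)$ have norm at least $4\alpha_i/u$, while the ball $\{n\le\alpha_i/u\}$ has diameter $2\alpha_i/u$. Lemma B.1 gives

$$\mathbb P(\alpha_i/n\ge u)\preccurlyeq\frac1{u\sqrt i}+d^{-2}.$$

Integration yields $\mathbb Ex_i\preccurlyeq i^{-1/2}+d^{-1}$, and the sum over $i$ is $\preccurlyeq\sqrt d$.

*Step 4: the terms $o_i$ for $i>L$.* Let $w$ be the maximum of $\big(\sum_{i>L}y(A_i)^2\big)^{1/2}$ over linear functionals $y$ of dual norm at most one. If such a functional satisfies $y(J)=n$, then $n-n_i^-\le|y(A_i)|$. Hence

$$\sum_{i>L}o_i\le\min\big(d,\ \sqrt d\,w/n\big). \tag{13}$$

Assume $w>0$, and let $y^*$ attain the maximum defining $w$. Put $S=\sum_{i>L}y^*(A_i)D_i$. Its variance is at least $w^2/(12R^4)$, and its coefficients are at most $\alpha_L$ in absolute value. By the Berry–Esseen theorem, $S$ lies in any interval of length $\ell$ with probability $\preccurlyeq(\ell+\alpha_L)/w$.

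Except with probability $d^{-2}$, there is a first uniform index $j\le L$. Condition on $j$ and on the other gains with index at most $L$. Fix $\eta>0$. The event $n\le\eta$ implies $|y^*(J)|\le\eta$. This confines $S$ to a fixed interval of length $2\eta+\alpha_j$, whatever the value of $D_j$. Given also the gains with index above $L$, the event has probability at most $\min(1,2R\eta/\alpha_j)$, by (11). Since $\alpha_j\ge\alpha_L$ and $\min(1,\eta/\alpha_j)(\eta+\alpha_j)\le2\eta$, we obtain

$$\mathbb P(n\le\eta)\preccurlyeq\eta/w+d^{-2}.$$

Integrating this tail bound in (13) gives $\sum_{i>L}\mathbb Eo_i\preccurlyeq\sqrt d$. ∎

### B.3 Summing over time

Condition on $\mathcal G$. Let $r_{t,i}$ be the unit vector along the $i$-th row of $W_tJ_{0\to t-1}$, or a fixed unit vector if that row vanishes. It depends only on the gains before time $t$. For each $t$ we have $J=\sum_iD_{t,i}\,l_{t,i}r_{t,i}^\top$, with vectors $l_{t,i}$ that do not depend on $D_t$.

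Let $\psi_{t,i}$ be given by Lemma A.1 with $\gamma=2$, and put

$$T=\sum_{t,i}\psi_{t,i}\,r_{t,i}r_{t,i}^\top.$$

The $\psi_{t,i}$ are centered and independent, and the $r_{t,i}$ depend only on earlier times. The summands are therefore orthogonal, and

$$\mathbb E[\|T\|_F^2\mid\mathcal G]\le C_1^2\sum_{t,i}R_{t,i}^8.$$

Apply Lemma B.2 at each time, conditionally on the gains at all other times, with $R_t=\max_iR_{t,i}$. Since $\langle T,\Phi(J)\rangle\le\|T\|_F$,

$$2m\,\mathbb E[\operatorname{tr}\Phi(J)\mid\mathcal G]\le C_1\Big(\sum_{t,i}R_{t,i}^8\Big)^{1/2}+Cd^{1/4}\sum_t(R_t\log 2d)^C.$$

The variables $\bar R_{t,i}$ in (5) have moments of every order. The first term thus has expectation at most $C\sqrt{md}$. For the second, use $\mathbb ER_t^p\le(d\,\mathbb E\bar R_{1,1}^{pq})^{1/q}$ with $q$ large, which bounds its expectation by $C_\epsilon\,m\,d^{1/4+\epsilon}$. Dividing by $2m$ and using (10) proves (6). The tail bound follows from (6), with $\epsilon/2$ in place of $\epsilon$, by Markov's inequality. ∎

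## C PROOFS OF THEOREM 3.3 AND COROLLARY 3.4

### C.1 Loss of volume in one step

A matrix $S=uv^\top+vu^\top$ has rank at most two and satisfies

$$(\operatorname{tr}S)^2=4\langle u,v\rangle^2\le2\langle u,v\rangle^2+2\|u\|^2\|v\|^2=\operatorname{tr}S^2. \tag{14}$$

Consequently $\det(I+S)=1+\operatorname{tr}S+\frac12\big((\operatorname{tr}S)^2-\operatorname{tr}S^2\big)\le1+\operatorname{tr}S$.

**Lemma C.1.** *Let $B\in\mathbb R^{d\times d}$ be positive semidefinite, let $X\in\mathbb R^{d\times k}$, and let $D$ be diagonal with independent $R_i$-regular entries. Put $M=X^\top DBDX$. For an absolute constant $c_1\in(0,1]$,*

$$\mathbb E\sqrt{\det M}\ \le\ \exp\Big(-\frac{c_1k^2}{\sum_iR_i^8}\Big)\sqrt{\det\mathbb EM}.$$

*Proof.* A positive semidefinite random matrix with singular mean is almost surely singular, so we may assume $\mathbb EM\succ0$. Let $r_i^\top$ be the rows of $X$, so that $M=\sum_{i,j}D_iD_jB_{ij}r_ir_j^\top$.

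*Step 1: $\mathbb E\det M\le\det\mathbb EM$ under any bounded product law.* Let $M_i=\mathbb E[M\mid D_1,\dots,D_i]$. The increment $M_i-M_{i-1}$ has the form $r_iv^\top+vr_i^\top$ and has conditional mean zero. If $M_{i-1}\succ0$, the inequality after (14) gives

$$\det M_i\le\det M_{i-1}\,\Big(1+\operatorname{tr}\big[M_{i-1}^{-1}(M_i-M_{i-1})\big]\Big).$$

If $M_{i-1}$ is singular, then so is $M_i$. Thus $\det M_i$ is a supermartingale.

*Step 2: tilted laws.* Take $\psi_i$ from Lemma A.1 with $\gamma=3$, and put $\eta_i=1/(3C_1R_i^4)\le\frac13$. For $y\in[-1,1]^d$, let $\mathbb P_y$ be the product law with density $\prod_i(1+\eta_iy_i\psi_i)\ge(2/3)^d$ relative to the law of $D$. Then

$$\bar M(y):=\mathbb E_yM=\sum_{i\ne j}p_ip_jB_{ij}r_ir_j^\top+\sum_iq_iB_{ii}r_ir_i^\top\succ0,$$

where $p_i=(1+\eta_iy_i)\mathbb ED_i$ and $q_i=(1+3\eta_iy_i)\mathbb ED_i^2$.

Write $\partial_i=\partial/\partial y_i$ and $\omega_i=(1+\eta_iy_i)/\eta_i\le2/\eta_i$. We have $\omega_i\partial_ip_i=p_i$. Since $3\eta_iy_i\le1$, we also have $\omega_i\partial_iq_i\ge2q_i$. Hence $\sum_i\omega_i\partial_i\bar M\succeq2\bar M$. With $S_i=\bar M^{-1/2}(\partial_i\bar M)\bar M^{-1/2}$, this gives

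$$\sum_i\omega_i\operatorname{tr}S_i\ge2k. \tag{15}$$

Each $S_i$ has the form in (14), and $\bar M$ is affine in each $y_i$. The function $\Psi=\sqrt{\det\bar M}$ therefore satisfies

$$\partial_i^2\Psi=\Psi\big[\tfrac14(\operatorname{tr}S_i)^2-\tfrac12\operatorname{tr}S_i^2\big]\le-\tfrac14\Psi\,(\operatorname{tr}S_i)^2. \tag{16}$$

In particular $\Psi$ is concave in each coordinate.

*Step 3: interpolation.* Let $U_1,\dots,U_d$ be independent with density $\frac34(1-u^2)$ on $[-1,1]$. Integration by parts gives $\mathbb E[U_if(U_i)]=\frac14\mathbb E[(1-U_i^2)f'(U_i)]$. Put $G(\tau)=\mathbb E\Psi(\tau U)$ for $\tau\in[0,1]$. By (16), with all quantities evaluated at $y=\tau U$,

$$G'(\tau)=\frac\tau4\sum_i\mathbb E\big[(1-U_i^2)\,\partial_i^2\Psi\big]\le-\frac\tau{16}H,\qquad H:=\sum_i\mathbb E\big[(1-U_i^2)\,\Psi\,(\operatorname{tr}S_i)^2\big].$$

By (15) and Cauchy–Schwarz,

$$(2kG)^2\le H\sum_i\mathbb E\frac{\omega_i^2\,\Psi}{1-U_i^2}.$$

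A nonnegative concave function $f$ on $[-1,1]$ satisfies $\int f\le2f(0)$ and $f(u)\ge(1-|u|)f(0)$. The first inequality gives $\mathbb E[f(U_i)/(1-U_i^2)]\le\frac32f(0)$, and the second gives $\mathbb Ef(U_i)\ge\frac58f(0)$. Hence $\mathbb E[\Psi/(1-U_i^2)]\le3G$.

It follows that $H\ge k^2G/(3\sum_i\eta_i^{-2})$. Integrating the differential inequality gives

$$G(1)\le G(0)\exp\Big(-\frac{k^2}{96\sum_i\eta_i^{-2}}\Big).$$

*Step 4: conclusion.* Since $\mathbb EU_i=0$, the average of $\mathbb P_U$ over $U$ is the original law. Step 1 and Jensen's inequality give $\mathbb E_y\sqrt{\det M}\le\Psi(y)$ for every $y$. Therefore $\mathbb E\sqrt{\det M}\le G(1)$, while $G(0)=\sqrt{\det\mathbb EM}$. ∎

### C.2 Products with independent gains

**Proposition C.2.** *Let $J=D_mW_m\cdots D_1W_1$, with arbitrary deterministic $W_t$ and independent $R_{t,i}$-regular gains. Put $\Gamma=\sum_t\big(\sum_iR_{t,i}^8\big)^{-1}$. Then, for $1\le k\le d$,*

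$$\mathbb E\,g_k(J)\le4e^{-c_1k\Gamma}\big(\mathbb E\|J\|^2\big)^{1/2}. \tag{17}$$

*Proof. Step 1: a fixed frame.* Fix $V\in\mathbb R^{d\times k}$. Put $B_t=\mathbb E[J_{t\to m}^\top J_{t\to m}]$ and $X_t=W_tJ_{0\to t-1}V$. By independence,

$$\mathbb E[V^\top J^\top JV\mid D_1,\dots,D_t]=X_t^\top D_tB_tD_tX_t.$$

Applying Lemma C.1 conditionally for $t=m,\dots,1$ gives

$$\mathbb E\sqrt{\det(V^\top J^\top JV)}\le e^{-c_1k^2\Gamma}\sqrt{\det(V^\top B_0V)}. \tag{18}$$

*Step 2: a Gaussian frame.* Average (18) over an independent standard Gaussian matrix $V$, and put $F=\operatorname{tr}B_0=\mathbb E\|J\|_F^2$. By Hadamard's inequality and independence of the columns, $\mathbb E\det(V^\top B_0V)\le F^k$.

Keeping only the top $k$ singular directions of $J$ gives $\sqrt{\det(V^\top J^\top JV)}\ge g_k(J)^k\,|\det V'|$, where $V'$ is, given $J$, a standard Gaussian $k\times k$ matrix. Now $|\det V'|$ is a product of independent chi variables with $1,\dots,k$ degrees of freedom. Its mean is at least $\prod_{j\le k}\sqrt{j/2}\ge(k/6)^{k/2}$. Hence

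$$\big(\mathbb E\,g_k(J)^k\big)^{1/k}\le e^{-c_1k\Gamma}\sqrt{6F/k}. \tag{19}$$

*Step 3: replacing the Frobenius norm.* Let $k_0=\lceil1/(c_1\Gamma)\rceil$. For $j>k_0$ we have $j\ge2$, so (19) gives $\mathbb Es_j^2\le6Fe^{-2c_1j\Gamma}/j$. Therefore

$$F\le k_0\,\mathbb E\|J\|^2+6F\int_2^\infty\frac{e^{-x}}x\,dx\le k_0\,\mathbb E\|J\|^2+\frac F2,$$

so $F\le2k_0\,\mathbb E\|J\|^2$. For $k\ge k_0$, substituting this into (19) proves (17), since $\sqrt{12}<4$. For $k<k_0$ we have $c_1k\Gamma<1$, and (17) follows from $g_k(J)\le\|J\|$. ∎

### C.3 Averaging over $\mathcal G$

Let $A=\mathbb E\bar R_{1,1}^8\ge1$, which is an absolute constant times $\delta^{-16}$. The sums $\bar N_t=\sum_i\bar R_{t,i}^8$ are independent, and $\Gamma\ge\sum_t1/\bar N_t$. By Markov's inequality, $\bar N_t\le2Ad$ with probability at least $\frac12$. For $0\le\theta\le2d$, it follows that

$$\mathbb Ee^{-\theta\Gamma}\le\Big(\frac{1+e^{-\theta/(2Ad)}}2\Big)^m\le\exp\Big(-\frac{\theta m}{8Ad}\Big). \tag{20}$$

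Apply Proposition C.2 given $\mathcal G$, then Cauchy–Schwarz, then (20) with $\theta=2c_1k$. This proves Theorem 3.3 with $c=c_1/(8A)$. ∎

By Markov's inequality and the Borel–Cantelli lemma, almost surely $g_k(J_{0\to m})\le m^2\,\mathbb Eg_k(J_{0\to m})$ for all large $m$. Taking logarithms in (7) and dividing by $m$ proves Corollary 3.4. ∎

## D DEFERRED PROOFS FOR SECTION 4

### D.1 Proof of Theorem 4.1

Condition on $\mathcal G$. Call a time interval $(u,v]$ *calm* if $\|J_{t\to t'}\|\le\kappa$ for all $u\le t<t'\le v$. Put $F(t)=-\log\mathbb P\big((0,t]\text{ is calm}\mid\mathcal G\big)$ and $f=F(m)$. Then

$$\mathbb P(\mathcal U\mid\mathcal G)\le e^{-f}, \tag{21}$$

and we may assume $f<\infty$. Subintervals of a calm interval are calm, and disjoint intervals are independent. Hence $(u,v]$ is calm with probability at least $e^{-(F(v)-F(u))}$.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $t\le m$ for which $(\tau_j,t]$ is not calm. If there is none, set $\tau_{j+1}=\infty$ and $F(\infty)=\infty$. By the preceding bound, given the gains up to a finite $\tau_j$, the increment $F(\tau_{j+1})-F(\tau_j)$ exceeds $x$ with probability at least $e^{-x}$. These increments thus dominate independent standard exponential variables. The number $N$ of finite $\tau_j$ with $j\ge1$ is therefore stochastically dominated by a Poisson variable of mean $f$.

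One step has norm at most $K$, so $\|J_{\tau_j\to\tau_{j+1}}\|\le\kappa K$ whenever $\tau_{j+1}$ is finite. Hence $\|J\|\le\kappa(\kappa K)^N$. With $b=\kappa^2K^2/2$, this gives $\mathbb E[\|J\|^2\mid\mathcal G]\le\kappa^2e^{2bf}$. Proposition C.2 and Markov's inequality now yield

$$\mathbb P(\mathcal U\mid\mathcal G)\le4\kappa^2e^{bf-c_1k\Gamma}. \tag{22}$$

Take the geometric mean of (21) and (22) with weights $b/(1+b)$ and $1/(1+b)$. The unknown $f$ cancels:

$$\mathbb P(\mathcal U\mid\mathcal G)\le\big(4\kappa^2e^{-c_1k\Gamma}\big)^{1/(1+b)}\le3e^{-c_1k\Gamma/(1+b)}.$$

The last step uses $\log(4\kappa^2)\le\log8-1+\kappa^2/2\le(1+b)\log3$. Averaging with (20) proves (9). ∎

### D.2 Proof of Theorem 4.2

Let $n=\lfloor d/k\rfloor\ge d/(2k)$. Both weight matrices consist of $k$ identical diagonal blocks of size $n$, padded with zeros. Constants in this subsection depend only on $\beta$.

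Put $\bar\phi(x)=\mathbb E\tanh(x+\beta\xi)$ for a standard Gaussian variable $\xi$. This function is odd, smooth and 1-Lipschitz. Its derivative is the convolution of two positive even functions that decrease strictly on $(0,\infty)$, and so it has the same properties.

**(i) Averaging blocks.** Take the block $\frac1{2n}\mathbf 1\mathbf 1^\top$ and $h_0=0$. Within one block, put $x_t=\frac1{2n}\sum_ih_{t,i}$ and $A_t=\frac1{2n}\sum_iD_{t,i}$. Then $a_{t,i}=x_{t-1}+\beta\xi_{t,i}$. The corresponding block of $J$ has rank one, and its norm lies between $\prod_{t\le m}A_t$ and $\prod_{t<m}A_t$.

Given the past, $2A_t$ has mean $\bar\phi'(x_{t-1})\le\bar\phi'(0)$ and variance at most $1/n$. With $\lambda=\bar\phi'(0)/2$, summing over the blocks gives

$$\mathbb E\|J\|^2\le Ck\,\lambda^{2m}e^{Cm/n}. \tag{23}$$

We have $|x_t|\le\frac12$ and $\mathbb Ex_t^2\le\frac14(\mathbb Ex_{t-1}^2+1/n)$, so $\mathbb Ex_t^2\le1/n$. The ratio $u=2A_t/\bar\phi'(x_{t-1})$ has conditional mean one and satisfies $\mathbb E(u-1)^4\le C/n^2$. By Jensen's inequality for the average defining $A_t$, also $\mathbb Eu^{-2}\le C$. The inequality $\log u\ge(u-1)-(u-1)^2/u$ and Cauchy–Schwarz then give $\mathbb E\log u\ge-C/n$.

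Since $\log\bar\phi'(x)\ge\log\bar\phi'(0)-Cx^2$ for $|x|\le\frac12$, we obtain $\mathbb E\log A_t\ge\log\lambda-C/n$. The top $k$ singular values of $J$ are the block norms, so

$$\mathbb Eg_k(J)\ge\exp\big(\mathbb E\log g_k(J)\big)\ge\lambda^me^{-Cm/n}.$$

Together with (23), this proves (i).

**(ii) Ring attractors.** For small $c$ the claim is trivial unless $n\ge3$ and $m\le n$, which we now assume. Define

$$f(r)=\frac1{2\pi}\int_0^{2\pi}\cos\theta\;\bar\phi(r\cos\theta)\,d\theta,\qquad g=1/f(1)\ge2.$$

We have $f(0)=0$, and $f'$ is positive and strictly decreasing on $(0,\infty)$. The map $r\mapsto gf(r)$ therefore fixes $r=1$, with derivative $\nu\in(0,1)$ there.

Let $Q\in\mathbb R^{n\times2}$ have rows $\big(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n\big)$, so that $Q^\top Q=\frac n2I$. Take the block $\frac gnQQ^\top$, whose norm is $K_0=g/2$. Start each block from $h_0=\frac2gQ(1,0)^\top$.

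*Step 1: reduction to the plane.* The vector $x_t=\frac gnQ^\top h_t$ starts at $(1,0)$, stays bounded, and obeys

$$x_t=F_t(x_{t-1}),\qquad F_t(x)=\tfrac gnQ^\top\tanh(Qx+\beta\xi_t).$$

Put $A_t=\nabla F_t(x_{t-1})=\frac gnQ^\top D_tQ$. The block of $J_{t\to t'}$ equals $\frac gnD_{t'}QA_{t'-1}\cdots A_{t+1}Q^\top$. Its norm is at most $K_0\|A_{t'-1}\cdots A_{t+1}\|$ and at least $\|A_{t'}\cdots A_{t+1}\|$.

*Step 2: concentration.* Let $\bar F(x)=gf(\|x\|)\,x/\|x\|$, and define the error

$$\Delta_t=\big(F_t-\bar F,\ \nabla F_t-\nabla\bar F\big)(x_{t-1})\in\mathbb R^6.$$

Its conditional mean given the past is the error of a Riemann sum, hence $O(1/n)$. By Hoeffding's lemma, its centered part is conditionally sub-Gaussian with variance parameter $C/n$. Thus $\mathbb E[e^{cn\|\Delta_t\|^2}\mid\text{past}]\le2$, and Jensen's inequality gives $\mathbb E[e^{cn\|\Delta_t\|^2/m}\mid\text{past}]\le2^{1/m}$.

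For a small constant $\varepsilon$, the event $\mathcal A=\{\sum_{t\le m}\|\Delta_t\|^2\le\varepsilon^2\}$ therefore has probability at least $1-2e^{-c\varepsilon^2n/m}$. On $\mathcal A$, radial contraction keeps $\big|\|x_t\|-1\big|\le C\varepsilon$ for all $t\le m$.

*Step 3: the derivative products.* For a tangent vector $v$ at $x$, let $p=\langle x^\perp,v\rangle/\|x\|^2$ and $q=\langle x,v\rangle/\|x\|$ be its angular and radial components. The map $\bar F$ preserves angles. Its derivative therefore preserves $p$ exactly, and it multiplies $q$ by $gf'(\|x\|)$. On $\mathcal A$, in the coordinates $(p+q,p-q)$, each $A_t$ is thus within $C\varepsilon$ of

$$\frac12\begin{pmatrix}1+\nu&1-\nu\\1-\nu&1+\nu\end{pmatrix}.$$

Fix $\varepsilon$ so small that all entries lie in $[c,2]$.

Let $v_0$ have $(p,q)=(1,0)$, put $v_t=A_tv_{t-1}$, and let $p_t$ be the angular component of $v_t$. Both coordinates of $v_t$ are positive and comparable to their mean $p_t$. The norm of a nonnegative matrix is comparable to its stretch of such a vector. Hence, on $\mathcal A$,

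$$c\,p_{t'}/p_t\le\|A_{t'}\cdots A_{t+1}\|\le C\,p_{t'}/p_t\qquad(0\le t\le t'\le m). \tag{24}$$

*Step 4: the angular component.* The increment $\log(p_t/p_{t-1})$ is a smooth function of $x_{t-1}$, $v_{t-1}/p_{t-1}$ and $\Delta_t$, and it vanishes when $\Delta_t=0$. On $\mathcal A$ it therefore equals $\langle\ell_t,\Delta_t\rangle+O(\|\Delta_t\|^2)$, where $\ell_t$ is bounded and determined by the past. We set $\ell_t=0$ once an earlier error has exceeded $\varepsilon$ in norm.

On $\mathcal A$, it follows that $\log p_t$ differs by at most $Cm/n+C\varepsilon^2\le C$ from the martingale

$$\sum_{u\le t}\big\langle\ell_u,\ \Delta_u-\mathbb E[\Delta_u\mid\text{past}]\big\rangle.$$

Its increments are conditionally sub-Gaussian with variance parameter $C/n$. By the maximal Azuma inequality, it stays in $[-1,1]$ up to time $m$ with probability at least $1-2e^{-cn/m}$.

Thus $\max_{t\le m}|\log p_t|\le C$ with probability at least $1-4e^{-cn/m}$, jointly with $\mathcal A$. By (24) and Step 1, there is then a constant $\kappa_0$ such that this block of every $J_{t\to t'}$ has norm at most $\kappa_0$, and this block of $J_{0\to m}$ has norm at least $1/\kappa_0$. If this holds in all $k$ blocks, then $\mathcal U(k,m,\kappa_0)$ occurs. A union bound proves (ii). ∎

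Corollary 4.3 follows by solving (9) and Theorem 4.2(ii) for $m$. ∎
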